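# Repeated Fixed-Rank Approximation of a Positive-Semidefinite Matrix from One Nyström Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nyström sketch $A\Omega$ with $O(r/\varepsilon)$ columns yields one rank-$r$ approximation of a positive-semidefinite (psd) matrix $A$ with relative error $\varepsilon$ in the Schatten 1-norm. This paper determines the number of columns needed for $T$ approximations when the updates to $A$ may depend on earlier answers. The test matrix $\Omega$ is fixed, the trace of $A$ is also stored, and each answer must have expected relative error at most $\varepsilon\le1$. For real matrices whose dimension exceeds a fixed polynomial in $rT/\varepsilon$, the optimal number of columns is

$$\Theta\big(rT+r\sqrt T/\varepsilon\big).$$

If the answers must be psd and lie below $A$, as Nyström approximations do, the optimum is $\Theta(rT/\varepsilon)$. The lower bounds cover every distribution of $\Omega$ and every reconstruction rule. The method that attains the first rate works in exact arithmetic, and we do not bound its running time.

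## 1 Motivation

Tropp, Yurtsever, Udell and Cevher [21] track an evolving psd matrix through its product with a random test matrix. Their guarantee concerns one reconstruction from a stream that is independent of the test matrix. Independence is lost as soon as someone acts on an answer. Two situations show how this happens.

**Optimization with Feedback.** Storage-optimal semidefinite programming keeps only a sketch of the iterate [24]. It is tempting to reconstruct the iterate periodically and use its leading eigenvectors to guide later steps. The later iterates then depend on the test matrix.

**Monitoring a Covariance Matrix.** An analyst may inspect the principal components of a data set, insert or delete records in response, and inspect them again.

Both users can protect themselves by keeping a separate sketch for each reconstruction. This paper asks how much of that cost is necessary.

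### 1.1 Notation and Background

All matrices are real. We write ${}^*$ for the transpose, ${}^\dagger$ for the pseudoinverse, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\preceq$ for the psd order. The Schatten $p$-norm is $\|\cdot\|_p$, the Euclidean norm of a vector is $|\cdot|$, and $\sigma_i$ is the $i$th largest singular value. An *$r$-frame* is a matrix with $r$ orthonormal columns, and $P_{\mathcal S}$ is the orthogonal projector onto a subspace $\mathcal S$. The letters $c,C$ denote positive absolute constants that may change between appearances.

Let $[\![A]\!]_r$ be a best approximation of $A$ with rank at most $r$. Define

$$\operatorname{tail}(A)=\|A-[\![A]\!]_r\|_1,\qquad \operatorname{err}(A,B)=\frac{\|A-B\|_1}{\operatorname{tail}(A)}-1 .$$

When $\operatorname{tail}(A)=0$, the error is $0$ if $B=A$ and $\infty$ otherwise. We call $B$ *$\varepsilon$-accurate* if $\operatorname{err}(A,B)\le\varepsilon$. We call it an *underestimate* if $0\preceq B\preceq A$.

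## 2 Sketching and Repeated PSD Approximation

**The Streaming Model.** There are $T$ rounds. In round $t$, the stream moves to a psd matrix $A_t\in\mathbb R^{n\times n}$, and the method answers with a matrix $B_t$ of rank at most $r$. The stream is *adaptive*: $A_t$ may depend on $B_1,\dots,B_{t-1}$ and on the stream's own randomness. The model of [21] allows any symmetric update that keeps the matrix psd, so one update per round suffices.

**The Sketch.** A *method with sketch size $k\ge r$* begins by drawing a secret test matrix $\Omega\in\mathbb R^{n\times k}$ from a distribution of its choice. In round $t$, it observes only

$$A_t\Omega\quad\text{and}\quad\operatorname{tr}A_t. \tag{2.1}$$

This is the sketch of [21], together with the trace counter used in [24]. The method knows $T$. It may randomize, remember all its observations, and compute without limit.

**The Nyström Approximation.** The reconstruction proposed in [21] is the underestimate

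$$\hat A_r=\big[\!\big[A\Omega(\Omega^*A\Omega)^\dagger\Omega^*A\big]\!\big]_r. \tag{2.2}$$

For a fixed psd matrix $A$ and a Gaussian $\Omega$ with $r+2\le k\le n$, it satisfies [21, Thm. 4.1]

$$\mathbb E\|A-\hat A_r\|_1\le\Big(1+\frac r{k-r-1}\Big)\operatorname{tail}(A). \tag{2.3}$$

**Repeated Approximation: Prior Art.** The standard defense against feedback is sketch switching [4]. Here it means applying (2.2) to a fresh block of columns in each round. By (2.3), it achieves expected error $\varepsilon$ with

$$k=T\big(r+1+\lceil r/\varepsilon\rceil\big). \tag{2.4}$$

**Repeated Approximation: Proposal.** We keep most of the columns in a shared *reservoir*. Each round samples $r$ linear combinations of these columns, favoring combinations that expose the leading eigenspace. The round then discards only those $r$ combinations. The whole reservoir contributes to each answer, and the sampling noise limits what the stream learns about the part that remains.

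**Summary of Contributions.**

1. An explicit stream makes the error of (2.2) infinite in the second round, for a Gaussian test matrix with any $r\le k<n$ (Proposition 4.1).
2. In polynomially large dimension, every method needs $k\ge c(rT+r\sqrt T/\varepsilon)$. Methods that return underestimates need $k\ge crT/\varepsilon$, so (2.4) has optimal order for them (Theorem 4.2, Corollary 4.4).
3. The reservoir method matches the general lower bound up to an absolute constant (Theorem 4.3).

**Related Work.** For a **single approximation**, Epperly and Webber [10] give sharp worst-case bounds for the Nyström formula over all test matrices. Frequent Directions [12] is deterministic, and hence unaffected by feedback, but it does not support deletions.

The study of **adaptive attacks on linear sketches** goes back to Hardt and Woodruff [15], who steer their queries toward the kernel of the sketch. Our attack shares that idea. Recent papers [1, 7] develop attacks on Euclidean norm estimation whose length is roughly quadratic in the sketch size.

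On the positive side, **differential privacy** allows about $\sqrt T$ copies of a sketch to answer $T$ scalar queries [16], following ideas from adaptive data analysis [9]. For the second frequency moment, $\tilde O(\sqrt T/\varepsilon+\varepsilon^{-2})$ rows suffice [13]. Feng et al. [11] treat vector-valued answers in regression, with additional factors that depend on dimension and conditioning. Our lower bound shows that square-root growth in $T$ is impossible for the sketch (2.1) in high dimension. The square root survives only in the term that depends on $\varepsilon$.

**Other linear sketches** behave differently. With $O(nr)$ dense Gaussian measurements, one can approximate all matrices simultaneously to a constant factor in the Schatten 1-norm [17]. The term $rT$ is therefore a cost of the product structure in (2.1), the same structure that makes updates cheap.

Our method adapts the exponential mechanism [19], which has been used for private eigenvector computation [18]. It also uses the $K$-norm mechanism [14]. Its score function is a regularized block form of Auchmuty's variational principle [3].

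## 3 Implementation

**The Test Matrix.** Assume that $CrT\le k\le n$ for a large constant $C$. Set

$$p=k-(2r+1)T,\quad d=\lfloor p/100\rfloor,\quad \kappa=4000,\quad s=\frac p{800\kappa^{3/2}T},\quad \mu=\frac r{\sqrt{sd}} .$$

We take $C$ large enough that

$$p\ge k/2,\qquad r\le s\le d,\qquad rT\le p/2,\qquad 8Te^{-p/8}\le1. \tag{3.1}$$

The test matrix is $\Omega=[\Phi_1\ \Gamma_1\ \cdots\ \Gamma_T]$, with independent entries. Each block $\Gamma_t\in\mathbb R^{n\times(2r+1)}$ is standard normal. The reservoir $\Phi_1\in\mathbb R^{n\times p}$ has $N(0,1/p)$ entries.

**Pseudocode.** Each round runs the following procedure.

> **Algorithm 1.** *Fixed-rank approximation in round $t$.* Write $A=A_t$ and $\Phi=\Phi_t\in\mathbb R^{n\times q}$.
>
> 1. Apply (2.2) with test matrix $\Gamma_t$ to obtain a pilot approximation $\tilde A$. Set $\eta=\operatorname{tr}A-\operatorname{tr}\tilde A$. If $\eta=0$, keep the reservoir and return $\tilde A$.
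> 2. Set $\tau=\eta/d$, $\ \beta=s/\tau$, $\ M=\tau I+\Phi^*A\Phi$, and $A_\tau=A\Phi M^{-1}\Phi^*A$.
> 3. From $\tilde A$, choose an $r$-frame $\tilde Q$ whose range contains $\operatorname{range}(\tilde A)$. Define
> $$\operatorname{pen}(Q)=\|\tilde A^{1/2}(Q-\tilde Q)\|_2^2,\qquad f(Y)=\max_{r\text{-frames }Q}\Big\{\langle Q,Y\rangle-\frac\mu2\operatorname{pen}(Q)\Big\}.$$
> 4. Draw $X\in\mathbb R^{q\times r}$ with density proportional to
> $$\exp\big(-\tfrac\beta2\langle X,MX\rangle+\beta f(A\Phi X)\big).$$
> Let $Q$ attain the maximum in $f(A\Phi X)$. Break ties by a measurable rule that depends only on $f$ and $A\Phi X$.
> 5. Draw a symmetric $r\times r$ matrix $H$ with density proportional to $\exp(-\beta\|H-Q^*A_\tau Q\|_1)$. Set $B=QH_+Q^*$, where $H_+$ is the positive part of $H$.
> 6. Draw a uniformly random orthonormal basis $O$ of $\operatorname{range}(X)^\perp$. Set $\Phi_{t+1}=\Phi O$.
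> 7. Return $B$ if $\|B-\tilde A\|_1\le3\eta$. Otherwise return $\tilde A$.

**Computational Costs.** Every $\Phi_t$ equals $\Phi_1$ times a known matrix, so all steps use only the data (2.1). Between rounds, the method stores $O(nk)$ real numbers. The density in Step 4 need not be log-concave, and we do not supply an efficient sampler. The purpose of the algorithm is to show that the lower bound cannot be improved.

## 4 Theoretical Results

**Failure of the Standard Reconstruction.** Oversampling alone gives no protection against feedback.

**Proposition 4.1 (Two Rounds).** *Let $\Omega$ be Gaussian with $r\le k<n$, and use (2.2) in each round. There is an adaptive stream for which $\operatorname{err}(A_2,B_2)=\infty$ almost surely.*

**Lower Bounds.** The next result limits the number of accurate answers that any method can give.

**Theorem 4.2 (Lifetime of a Sketch).** *Let $1\le r\le k$, $\ T\le10k$, $\ \varepsilon>0$, and $n\ge(C(1+\varepsilon)k)^{23}$. There are two randomized adaptive streams such that, for every method with sketch size $k$, each of the following statements holds with probability at least $0.9$.*

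1. *On the first stream, fewer than $2k/r$ answers are $\varepsilon$-accurate.*
2. *On the second stream, at most $C(\varepsilon k/r)^2$ answers are $\varepsilon$-accurate, and at most $C\varepsilon k/r$ answers are $\varepsilon$-accurate underestimates.*

*All matrices in both streams have the same spectrum.*

The proofs of both results appear in App. A. Theorem 4.2 allows large $\varepsilon$, so its first statement applies to every fixed approximation factor. Some hypothesis on $n$ is necessary because $k=n$ determines the matrix. We have not optimized the exponent.

**Relative Error Bound.** Here is the counterpart of (2.3) for adaptive streams. It needs no further hypothesis on the dimension.

**Theorem 4.3 (Reservoir Method).** *Assume that $CrT\le k\le n$. For every adaptive stream and every $t\le T$, Algorithm 1 returns a psd matrix $B_t$ of rank at most $r$ with*

$$\mathbb E\operatorname{err}(A_t,B_t)\le\frac{Cr\sqrt T}k .$$

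The proof appears in App. B.

**The Optimal Sketch Size.** The two theorems match in all three parameters.

**Corollary 4.4.** *Let $0<\varepsilon\le1$ and $n\ge(CrT/\varepsilon)^{23}$. Consider methods that achieve $\mathbb E\operatorname{err}(A_t,B_t)\le\varepsilon$ for every adaptive stream and every $t\le T$. Their least possible sketch size is*

$$\Theta\big(rT+r\sqrt T/\varepsilon\big).$$

*Among methods that always return underestimates, it is $\Theta(rT/\varepsilon)$.*

*Proof.* Theorem 4.3 and (2.4) give the upper bounds. For the lower bounds, we may therefore assume that $k=O(rT/\varepsilon)$. Theorem 4.2 then applies with accuracy $2\varepsilon$ to the first $T'=\min\{T,10k\}$ rounds.

By Markov's inequality, each answer is $2\varepsilon$-accurate with probability at least $1/2$. If the number of such answers is at most $J$ with probability $0.9$, then $T'/2\le J+T'/10$. Hence $T'\le2.5J$.

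The first stream gives $T'\le5k/r$, which forces $T'=T$ and $k\ge rT/5$. The second gives $T\le C(\varepsilon k/r)^2$ in general, and $T\le C\varepsilon k/r$ for underestimates. ∎

**Conclusions.** In high dimension, the guarantee of [21] cannot be extended to adaptive reconstructions without spending order $r$ columns on each one. Any method that stays below the input must spend order $r/\varepsilon$ columns on each one. A method that may overshoot can share the cost of accuracy across rounds. Once $T\ge\varepsilon^{-2}$, it needs only $O(r)$ columns per answer. Whether a polynomial-time method can attain this rate remains open.

## A Details of the Lower Bounds

Notation introduced in an appendix is local to that appendix.

### A.1 Proof of Proposition 4.1

Fix an $r$-frame $U$, and take $A_1=I+UU^*$. Let $P$ project onto $\operatorname{range}(\Omega)$. Almost surely, $PU$ has rank $r$ and $(I-P)U\ne0$. Let $X$ be an orthonormal basis for $\operatorname{range}(PU)$.

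Vectors in $\operatorname{range}(\Omega)$ that are orthogonal to $X$ are also orthogonal to $U$. The untruncated Nyström approximation therefore equals

$$(P-XX^*)+A_1X(X^*A_1X)^{-1}X^*A_1 .$$

The two summands have orthogonal ranges. With $S=X^*UU^*X\succ0$, the nonzero eigenvalues of the second are those of $(I+S)^{-1}(I+3S)$. They all exceed one, so $\operatorname{range}(B_1)=\operatorname{range}(A_1X)$.

The stream can now compute $U'=(I-XX^*)U=(I-P)U$. The matrix $A_2=U'U'^*$ is nonzero and has rank at most $r$. Its product with $\Omega$ vanishes, so $B_2=0$. ∎

### A.2 Accurate Answers Locate the Leading Eigenspace

We use matrices with two nonzero eigenvalues, as is customary in worst-case analyses of randomized approximation [10].

**Proposition A.1 (Angles).** *Let $P_0\preceq\Pi$ be orthogonal projectors of ranks $r$ and $m+r$. Let $a>0$ and $L\ge\max\{2,r^2(1+a)^2\}$, and set $A=\Pi+(L-1)P_0$. Suppose that $B$ has rank at most $r$ and $\|A-B\|_1\le m+ra$. If $P$ projects onto $\operatorname{range}(B)$, then*

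$$L\|(I-P)P_0\|_1\le2rR,\qquad\text{where } R=\sqrt{a^2+2a}.$$

*If $B$ is an underestimate, the same bound holds with $R=2\sqrt a$.*

*Proof.* Put $b_i=\sqrt{L^2-1}\,\sigma_i((I-P)P_0)$ for $i\le r$. It suffices to prove that $\sum_ib_i\le rR$.

Let $S=(I-P)\Pi(I-P)$ and $\Theta=(L^2-1)(I-P)P_0(I-P)$. Then

$$\|A-B\|_1\ge\|(I-P)A\|_1=\operatorname{tr}(S+\Theta)^{1/2}.$$

For positive definite $S$, we have

$$\operatorname{tr}(S+\Theta)^{1/2}-\operatorname{tr}S^{1/2}=\frac12\int_0^1\operatorname{tr}\big[(S+u\Theta)^{-1/2}\Theta\big]\,du .$$

The right side decreases with $S$ in the psd order. By continuity, the left side is decreasing over all psd $S$. In our case $S\preceq I$, and $\operatorname{tr}S^{1/2}=\|\Pi-P\Pi\|_1\ge m$ because $P\Pi$ has rank at most $r$. Thus

$$ra\ge\sum_i\Big(\sqrt{1+b_i^2}-1\Big).$$

Jensen's inequality gives the first claim.

In particular, $b_i^2\le r^2(1+a)^2\le L<L^2-1$, so $P$ has rank exactly $r$. Suppose that $B$ is an underestimate. Write $B=QHQ^*$ with an $r$-frame $Q$ and $H\succ0$. The relation $B\preceq A$ implies that $\operatorname{range}(Q)\subset\operatorname{range}(A)$ and $H\preceq(Q^*A^\dagger Q)^{-1}$.

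The matrix $Q^*A^\dagger Q=I-(1-1/L)Q^*P_0Q$ has eigenvalues $(1+b_i^2/(L+1))/L$. Therefore

$$ra\ge rL-\operatorname{tr}H\ge\sum_i\frac{Lb_i^2}{L+1+b_i^2}\ge\frac13\sum_ib_i^2 .$$

Cauchy–Schwarz gives the second claim. ∎

### A.3 The Hard Matrices

Enlarging $\operatorname{range}(\Omega)$ only helps the method, so we may assume that $\Omega$ is a $k$-frame. Condition on $\Omega$ and on the method's other random choices.

Let $D=C_0k$, where the absolute constant $C_0$ is a large multiple of $8$. Set

$$m=2D-r,\quad a=\frac{\varepsilon m}r,\quad h=100(1+\varepsilon)D,\quad\delta=h^{-3},\quad L=h^4,\quad\gamma=h^{-10}.$$

The hypothesis of Theorem 4.2 ensures that $n\ge h^{23}$. Both values of $R$ in Proposition A.1 satisfy $rR\le r(1+a)\le h/50$.

At the outset, the stream draws two independent, uniformly random frames: $E\in\mathbb R^{n\times D}$ and $V_1\in\mathbb R^{D\times r}$. In round $t$, it chooses an $r$-frame $U_t\in\mathbb R^{D\times r}$ from the past, by a rule given below. It then draws a fresh uniformly random $2D$-frame $N_t=[Z_t\ W_t]$ in $\operatorname{range}(E)^\perp$, with $D$ columns in each block. Define

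$$F_t=\sqrt{1-\delta^2}\,E+\delta Z_t,\qquad\Sigma_t=I+(L-1)U_tU_t^*,\qquad A_t=F_t\Sigma_tF_t^*+W_tW_t^* .$$

Each $A_t$ has the form in Proposition A.1, with $\operatorname{tail}(A_t)=m$. Its trace is constant and carries no information.

Let $P_t$ project onto $\operatorname{range}(B_t)$. After an $\varepsilon$-accurate answer, which it can recognize, the stream computes

$$\Psi_t=(L/\delta)\,\Sigma_t^{-1}Z_t^*P_tF_tU_t\in\mathbb R^{D\times r}.$$

We will show that the columns of $\Psi_t$ nearly lie in the secret subspace

$$\mathcal K=\operatorname{range}(E^*\Omega)\subset\mathbb R^D,\qquad\dim\mathcal K\le k .$$

The block $Z_t$ records which combinations of test vectors produced the answer. The block $W_t$ forces these combinations to have small coefficients.

**Proposition A.2 (Typical Behavior).** *For any rule that selects the $U_t$, the following hold for all $t\le T$ with probability at least $0.9$.*

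- *(a) $\|[E\ Z_t]^*\Omega\|_\infty\le2\sigma_k(W_t^*\Omega)$.*
- *(b) $\sigma_r(P_{\mathcal K^\perp}V_1)\ge0.9$.*
- *(c) For each unit vector $y\in\operatorname{range}(B_t)$, the distance from $N_t^*y$ to $\operatorname{range}(N_t^*A_t\Omega)$ is at most $\gamma$.*

*Proof.* We use a standard consequence of concentration for random projections and a net argument [22, Secs. 4.4 and 5.3]. Consider a $j$-frame $G$ and an $i$-frame $G'$ in $\mathbb R^\nu$, one fixed and the other uniformly random. If $j\ge Ci$, then the $i$ singular values of $\sqrt{\nu/j}\,G^*G'$ lie in $[0.9,1.1]$, except with probability $2e^{-cj}$.

The frames $[E\ Z_t]$ and $W_t$ are uniformly distributed, and $1.1\sqrt2/0.9<2$. This gives (a). For (b), enlarge $\mathcal K$ to dimension $D/8$ to obtain $\|P_{\mathcal K}V_1\|_\infty\le1.1/\sqrt8$. Since $T\le10k$, the total failure probability is below $0.05$ when $C_0$ is large.

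For (c), condition on $E$, $V_1$ and the earlier rounds. Drop the index $t$, and write $Y=A\Omega$. Define

$$\mathcal O=\operatorname{range}((I-EE^*)\Omega),\qquad\mathcal S=\operatorname{range}[E\ \Omega\ Y].$$

Consider the group of orthogonal maps that fix the columns of $E$ and $\Omega$. It preserves the law of $N$, and replacing $N$ by $gN$ replaces $Y$ by $gY$. Conditional on $Y$, the law of $N$ is therefore invariant under all orthogonal maps that fix $\mathcal S$ pointwise. The answer $B$ is determined by $Y$. It follows that

$$\mathbb E\|N^*P_{\mathcal S^\perp}P\|_2^2\le\frac{2Dr}{n-D-2k}.$$

Uniformity of $N$ also gives $\mathbb E\|N^*P_{\mathcal O}\|_2^2\le2Dk/(n-D)$. By Markov's inequality, both norms are at most $\gamma/3$ in every round, except with probability

$$\frac{360Dk^2h^{20}}{n-D-2k}<0.01 .$$

On this event, decompose a unit vector $y\in\operatorname{range}(B)$ as

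$$y=EE^*y+u+v+P_{\mathcal S^\perp}y,\qquad u\in\operatorname{range}((I-EE^*)Y),\quad v\in\mathcal O .$$

Here $|u+v|\le1$ and $u\in\operatorname{range}(N)$. Hence $(1-\gamma/3)|v|\le|(I-NN^*)(u+v)|\le1$, which gives $|v|\le2$. Finally, $N^*u\in\operatorname{range}(N^*Y)$ and $|N^*y-N^*u|\le2\gamma/3+\gamma/3$. ∎

### A.4 What an Accurate Answer Reveals

**Proposition A.3 (Extraction).** *On the event of Proposition A.2, every $\varepsilon$-accurate answer satisfies*

$$\|U_t^*\Psi_t-I\|_\infty\le\tfrac12,\qquad\|\Psi_t\|_1\le5rR,\qquad\|P_{\mathcal K^\perp}\Psi_t\|_\infty\le h^{-2},$$

*where $R$ is as in Proposition A.1.*

*Proof.* Drop the index $t$, and put $\Delta=L(I-P)FU$. Proposition A.1 gives $\|\Delta\|_1\le2rR\le h/25$. Since $Z^*F=\delta I$ and $U^*\Sigma^{-1}=U^*/L$,

$$U^*\Psi=I-(\delta L)^{-1}U^*Z^*\Delta .$$

The first claim follows because $\delta L=h$. In particular, $\sigma_r(\Psi)\ge1/2$.

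By (c), there is $X\in\mathbb R^{k\times r}$ with $\|N^*(LPFU-A\Omega X)\|_\infty\le\gamma L=h^{-6}$. We have $Z^*A=\delta\Sigma F^*$, $\ W^*A=W^*$, and $W^*F=0$. The two blocks of the estimate thus give

$$\|\Psi-F^*\Omega X\|_\infty\le h^{-3},\qquad\|W^*\Delta+W^*\Omega X\|_\infty\le h^{-6}.$$

Combine the second bound with (a):

$$\|[E\ Z]^*\Omega X\|_1\le2\|W^*\Omega X\|_1\le4rR+2rh^{-6}\le h/10 .$$

It follows that $\|\Psi\|_1\le4rR+3rh^{-3}$. The last term is at most $\|\Psi\|_1/5$, since $\|\Psi\|_1\ge r/2$. This proves the second claim.

The columns of $E^*\Omega X$ lie in $\mathcal K$, so $\|P_{\mathcal K^\perp}\Psi\|_\infty\le\delta h/10+h^{-3}\le h^{-2}$. ∎

For the rest of this appendix, we work on the event of Proposition A.2.

### A.5 Theorem 4.2: The First Stream

Let $J=\lceil2k/r\rceil$, so that $2k\le Jr<3k\le D$. Until $J$ accurate answers have occurred, choose $U_t$ orthogonal to all the matrices $\Psi_j$ computed so far. Afterward, choose it arbitrarily.

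Suppose that $J$ accurate answers occur. Place their matrices $\Psi_t$ side by side to form $M\in\mathbb R^{D\times Jr}$. The component of each block orthogonal to its predecessors has least singular value at least $\sigma_r(U_t^*\Psi_t)\ge1/2$. Block Gram–Schmidt gives

$$\prod_{i\le Jr}\sigma_i(M)\ge2^{-Jr}.$$

On the other hand, Proposition A.3 gives $\sigma_1(M)\le\sqrt J\,h/10$ and $\sigma_{k+1}(M)\le\sqrt J\,h^{-2}$. Since $Jr\ge2k$,

$$\prod_{i\le Jr}\sigma_i(M)\le\big(\sigma_1(M)\,\sigma_{k+1}(M)\big)^{Jr/2}\le\Big(\frac J{10h}\Big)^{Jr/2}<2^{-Jr}.$$

This contradiction shows that at most $J-1<2k/r$ answers are accurate. ∎

### A.6 Theorem 4.2: The Second Stream

Starting from $V_1$, let $U_t$ be an $r$-frame whose range contains $\operatorname{range}(V_t)$. After an accurate answer, let $\Pi_t$ project onto $\operatorname{range}(\Psi_t)$, and set $V_{t+1}=(I-\Pi_t)V_t$. After any other answer, set $V_{t+1}=V_t$.

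These updates barely change the component outside $\mathcal K$. Indeed, $\|V_t\|_\infty\le1$ and $\|P_{\mathcal K^\perp}\Pi_t\|_\infty\le2h^{-2}$. By Proposition A.2(b),

$$\sigma_r(V_t)\ge0.9-2Th^{-2}\ge1/2 .$$

Now consider an accurate round. Factor $\Psi_t=GS$, where $G$ is an $r$-frame and $S$ is square. Then $U_t^*G=(U_t^*\Psi_t)S^{-1}$. Proposition A.3 and Jensen's inequality yield

$$\|\Pi_tU_t\|_2^2\ge\frac14\sum_{i\le r}\sigma_i(\Psi_t)^{-2}\ge\frac{r^3}{4\|\Psi_t\|_1^2}\ge\frac r{100R^2}.$$

Consequently,

$$\|V_t\|_2^2-\|V_{t+1}\|_2^2=\|\Pi_tV_t\|_2^2\ge\frac r{400R^2}.$$

The quantity $\|V_t\|_2^2$ starts at $r$ and never increases. Thus at most $400(a^2+2a)$ answers are accurate, and at most $1600a$ are accurate underestimates.

If $a<1/1200$, the first count is zero. Otherwise it is at most $Ca^2$. Since $a\le2C_0\varepsilon k/r$, the proof is complete. ∎

## B Details of the Upper Bound

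We first show that a round is accurate whenever the reservoir satisfies one matrix inequality. We then show that this inequality survives adaptive use.

### B.1 Good Reservoirs

Fix a round with $\eta>0$, and retain the notation of Algorithm 1. Write $\sigma=\operatorname{tail}(A)$ and $\zeta=\mu\eta$. The pilot is an underestimate of rank at most $r$, so $\eta=\|A-\tilde A\|_1\ge\sigma$. The parameter choices give

$$r\tau\le\zeta\le\eta,\qquad r\sqrt{\eta/\beta}=\zeta,\qquad r^2/\mu=\beta\zeta. \tag{B.1}$$

For a psd matrix $W$, define

$$G(W)=A^{1/2}\big(\tau I+A^{1/2}WA^{1/2}\big)^{-1}A^{1/2}.$$

Call $W$ *good* for this round if $\|G(W)\|_\infty\le\kappa$. Equivalently,

$$\tau v^*A^\dagger v+v^*Wv\ge|v|^2/\kappa\quad\text{for all }v\in\operatorname{range}(A). \tag{B.2}$$

The good matrices form a convex set that is closed under addition of psd matrices. With $G=G(\Phi\Phi^*)$, direct calculation gives

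$$A-A_\tau=\tau G,\qquad A\Phi M^{-1}=G\Phi,\qquad G\Phi\Phi^*G\preceq G. \tag{B.3}$$

The next result holds for a matrix $\Phi$ with any number of columns. Its second part uses the known sub-Gaussian bound for the score of a density with bounded curvature; see [2].

**Proposition B.1 (Sampling Noise).** *Let $X,Q$ be as in Step 4. Put $N=X-\Phi^*GQ$ and $\Xi=A^{1/2}\Phi N$. For every fixed matrix $K$ with $n$ columns,*

$$\mathbb E[NX^*]=\frac r\beta M^{-1},\qquad\mathbb E\|K\Xi\|_2^2\le\frac r\beta\|K\|_2^2 .$$

*Proof.* The density of $X$ is proportional to $e^{-V}$, where $V(X)=\frac\beta2\langle X,MX\rangle-\beta f(A\Phi X)$. The function $f$ is convex and Lipschitz, and $Q$ is a subgradient at $A\Phi X$. Hence $\nabla V=\beta MN$ almost everywhere. Integration by parts gives $\mathbb E[\nabla V\,X^*]=rI$, which is the first claim.

For every fixed $\Theta$, the subgradient inequality gives

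$$V(X-\Theta)\le V(X)-\beta\langle\Theta,MN\rangle+\tfrac\beta2\langle\Theta,M\Theta\rangle .$$

Integrating $e^{-V(X-\Theta)}$ over $X$, we obtain $\mathbb Ee^{\beta\langle\Theta,MN\rangle}\le e^{\beta\langle\Theta,M\Theta\rangle/2}$. Take $\Theta=\beta^{-1}M^{-1}\Phi^*A^{1/2}\Theta'$, and use $A^{1/2}\Phi M^{-1}\Phi^*A^{1/2}\preceq I$. The result is

$$\mathbb Ee^{\langle\Theta',\Xi\rangle}\le e^{\|\Theta'\|_2^2/(2\beta)}\quad\text{for all }\Theta'.$$

Expansion at zero gives $\mathbb E\langle\Theta',\Xi\rangle^2\le\|\Theta'\|_2^2/\beta$. Sum this bound over the entries of $K\Xi$. ∎

### B.2 Accuracy in One Round

**Proposition B.2 (One Round).** *Fix $A$, $\tilde A$ and $\Phi$, with $\Phi\Phi^*$ good. The matrix $B$ in Step 5 satisfies $\mathbb E\|A-B\|_1\le\sigma+C\zeta$.*

*Proof.* Put $P^\perp=I-QQ^*$. Since $H_+$ is a nearest psd matrix to $H$ in the Schatten 1-norm,

$$\|A-B\|_1\le\operatorname{tr}(AP^\perp)+2\|P^\perp AQ\|_1+2\|H-Q^*AQ\|_1. \tag{B.4}$$

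We bound these three terms in turn.

*The missed trace.* Choose a frame $Q_\star$ for a leading $r$-dimensional eigenspace of $A$. Rotate it so that $S=\tilde Q^*Q_\star$ is psd. Since $0\preceq S\preceq I$, we have $(I-S)^2\preceq I-S^2$. Therefore

$$\operatorname{pen}(Q_\star)=\operatorname{tr}\big[\tilde Q^*\tilde A\tilde Q(I-S)^2\big]\le\operatorname{tr}\big[\tilde A(I-Q_\star Q_\star^*)\big]\le\sigma .$$

Set $v(Q)=\operatorname{tr}Q^*A_\tau Q$ and $a_Q=\sqrt\beta\,M^{-1/2}\Phi^*AQ$, so that $\|a_Q\|_2^2=\beta v(Q)$. Relative to the standard Gaussian law, the matrix $\xi=\sqrt\beta\,M^{1/2}X$ has density

$$z^{-1}\exp\max_Q\big\{\langle a_Q,\xi\rangle-\tfrac{\beta\mu}2\operatorname{pen}(Q)\big\}.$$

Keeping only $Q_\star$ in the maximum shows that $\log z\ge\beta(v(Q_\star)-\zeta)/2$.

Write $\mathbb E_0$ for the standard Gaussian expectation. For Lipschitz $g$, the infimum-convolution inequality [5] states that

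$$\mathbb E_0\exp\inf_y\big\{g(y)+\tfrac12\|\xi-y\|_2^2\big\}\le\exp\mathbb E_0g(\xi).$$

We apply it to $g(\xi)=\max_Q\{\langle a_Q,\xi\rangle-\frac{\beta\mu}4\operatorname{pen}(Q)\}$, which gives a version of Vitale's inequality [23]. The infimum is at least $\max_Q\{\langle a_Q,\xi\rangle-\frac\beta2v(Q)-\frac{\beta\mu}4\operatorname{pen}(Q)\}$. Hence the sampled frame $Q$ satisfies

$$\mathbb E\exp\big(-\tfrac\beta2v(Q)+\tfrac{\beta\mu}4\operatorname{pen}(Q)\big)\le z^{-1}\exp\mathbb E_0g. \tag{B.5}$$

Under $\mathbb E_0$, the columns of $A\Phi M^{-1/2}\xi$ are independent with covariance $A_\tau\preceq A$. By convexity, $\mathbb E_0g$ can only increase if we replace this matrix by $\tilde A^{1/2}\xi_1+(A-\tilde A)^{1/2}\xi_2$, with independent standard Gaussian matrices $\xi_1,\xi_2$. Subtract the mean-zero term $\sqrt\beta\langle\tilde Q,\tilde A^{1/2}\xi_1\rangle$ to reach

$$\mathbb E_0g\le\mathbb E\max_{x\ge0}\Big\{\sqrt\beta\,x\|\tilde Q^*\xi_1\|_2-\frac{\beta\mu}4x^2\Big\}+\sqrt\beta\,\mathbb E\|(A-\tilde A)^{1/2}\xi_2\|_1\le\frac{r^2}\mu+r\sqrt{\beta\eta}=2\beta\zeta .$$

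Jensen's inequality in (B.5) now gives

$$\mathbb E\big[v(Q_\star)-v(Q)+\tfrac\mu2\operatorname{pen}(Q)\big]\le5\zeta .$$

By (B.3), $v(Q)\le\operatorname{tr}Q^*AQ$ and $v(Q_\star)\ge\operatorname{tr}A-\sigma-\kappa r\tau$. Thus

$$\mathbb E\big[\operatorname{tr}(AP^\perp)+\tfrac\mu2\operatorname{pen}(Q)\big]\le\sigma+(\kappa+5)\zeta. \tag{B.6}$$

Since $\operatorname{tr}(AP^\perp)\ge\sigma$, we also obtain $\mu\,\mathbb E\operatorname{pen}(Q)\le C\zeta$ and $\mathbb E\operatorname{tr}(AP^\perp)\le C\eta$.

*The off-diagonal block.* With $Y=A\Phi X$, the identities (B.3) give

$$AQ=Y-A^{1/2}\Xi+\tau GQ .$$

The last term has Schatten 1-norm at most $\kappa r\tau\le\kappa\zeta$.

The first-order condition for the maximizing frame is $P^\perp Y=\mu P^\perp\tilde A(Q-\tilde Q)$. Hölder's inequality and $\tilde A\preceq A$ imply that

$$\mathbb E\|P^\perp Y\|_1\le\tfrac\mu2\,\mathbb E\big[\operatorname{tr}(AP^\perp)+\operatorname{pen}(Q)\big]\le C\zeta .$$

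For the noise term, put $P_\star=Q_\star Q_\star^*$. Since $\Xi$ has $r$ columns,

$$\|P^\perp A^{1/2}\Xi\|_1\le\|P^\perp A^{1/2}\|_2\|P_\star\Xi\|_2+\sqrt r\,\|A^{1/2}(I-P_\star)\Xi\|_2 .$$

By Cauchy–Schwarz and Proposition B.1, its expectation is at most $r\sqrt{C\eta/\beta}+r\sqrt{\sigma/\beta}\le C\zeta$. Altogether, $\mathbb E\|P^\perp AQ\|_1\le C\zeta$.

*The core.* In polar coordinates, $\|H-Q^*A_\tau Q\|_1$ has a gamma distribution with mean $r(r+1)/(2\beta)\le\zeta$. Moreover, $\|Q^*(A-A_\tau)Q\|_1\le\kappa r\tau\le\kappa\zeta$.

Substitute these estimates into (B.4). ∎

### B.3 The Conditional Law of the Reservoir

Condition on the stream's own randomness. For the analysis, we publish a transcript that contains more than the answers. At the start of round $t$, it records $A_t$ and $\Gamma_t$. At the end, it records

$$S_t=(X^*X)^{1/2},\qquad\omega_t=\Phi_tXS_t^{-1},\qquad H_t=H .$$

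These data determine $\tilde A$, $A_t\Phi_tX$, $Q$ and $B_t$. They therefore determine $A_{t+1}$ as well.

For a psd matrix $W$, let $\Psi$ have $r$ independent $N(0,W/s)$ columns. Holding the transcript of round $t$ fixed, define

$$Z_t(W)=\mathbb E\exp\big(-\tfrac\beta2\langle\Psi,A\Psi\rangle+\beta f(A\Psi)\big),$$

$$\ell_t(W)=-\log Z_t(W)-\beta\big\|H_t-Q^*(A-\tau G(W))Q\big\|_1 .$$

In a round with $\eta=0$, set $\ell_t=0$, omit $\omega_t$, and declare every $W$ good.

**Proposition B.3 (Conditional Law).** *Given the transcript at the start of round $t$, the reservoir $\Phi_t$ has density proportional to*

$$\exp\Big(-\frac p2\|\Phi\|_2^2+\sum_{j<t}\ell_j(\Phi\Phi^*+R_j)\Big),\qquad R_j=\sum_{i=j}^{t-1}\omega_i\omega_i^* .$$

*Moreover, $\Phi_j\Phi_j^*=\Phi_t\Phi_t^*+R_j$.*

*Proof.* We use induction on $t$. Publishing $A_t$ and the independent block $\Gamma_t$ does not change the conditional law. Suppose that the current density is $\varphi(\Phi\Phi^*)$.

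Relative to independent $N(0,1/s)$ entries, the density of $X$ is a function of $\Phi X$ divided by $Z_t(\Phi\Phi^*)$. Under the polar decomposition $X=\hat XS$, Lebesgue measure factors into the uniform measure on frames $\hat X$ and a measure on $S$. Completing $\hat X$ by the random basis in Step 6 gives Haar measure on the orthogonal matrices $U=[\hat X\ O]$.

Change variables to $[\omega\ \Phi']=\Phi U$. For each $U$, this map preserves Lebesgue measure. It also gives $\Phi X=\omega S$ and

$$W:=\Phi\Phi^*=\omega\omega^*+\Phi'\Phi'^* .$$

The joint density of $(\omega,\Phi',U,S,H)$ is then $\varphi(W)e^{\ell_t(W)}$ times a function of $(\omega,S)$. Integrate out $U$, and condition on $(\omega,S,H)$. This leaves the stated density for $\Phi'=\Phi_{t+1}$. ∎

The next estimate shows that one round changes this density only slightly.

**Proposition B.4 (Leakage).** *Let $R$ be psd. If $\Phi\Phi^*+R$ and $\Phi'\Phi'^*+R$ are both good for round $j$, then*

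$$\big|\ell_j(\Phi\Phi^*+R)-\ell_j(\Phi'\Phi'^*+R)\big|\le8\kappa^{3/2}s\,\|\Phi-\Phi'\|_1 .$$

*Proof.* Set $\Delta=\Phi'-\Phi$. For $0\le\theta\le\pi/2$, consider the wider matrix

$$\Upsilon=\big[\ \Phi+(\sin^2\theta)\Delta\quad(\sin\theta\cos\theta)\Delta\quad R^{1/2}\ \big].$$

Its velocity satisfies $\|\dot\Upsilon\|_1=\|\Delta\|_1$. Also,

$$\Upsilon\Upsilon^*=(\cos^2\theta)\,\Phi\Phi^*+(\sin^2\theta)\,\Phi'\Phi'^*+R ,$$

which is good by convexity. With $G=G(\Upsilon\Upsilon^*)$, it follows from (B.3) that $\|G\|_\infty\le\kappa$ and $\|G\Upsilon\|_\infty\le\sqrt\kappa$.

To differentiate $Z_j$, draw $X,Q$ as in Step 4 with reservoir $\Upsilon$, and define $M,N$ accordingly. For fixed $X$, the function $\theta\mapsto f(A\Upsilon X)$ is Lipschitz. Wherever it is differentiable, its derivative is $\langle Q,A\dot\Upsilon X\rangle$. By Fubini's theorem, for almost every $\theta$,

$$\frac d{d\theta}\log Z_j=-\beta\big\langle\mathbb E[A(\Upsilon X-Q)X^*],\dot\Upsilon\big\rangle=\big\langle-rG\Upsilon+sG\,\mathbb E[QX^*],\ \dot\Upsilon\big\rangle .$$

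The second identity uses $A(\Upsilon X-Q)=A\Upsilon N-\tau GQ$ and Proposition B.1.

Let $x^2=\|\mathbb EXX^*\|_\infty$. Since $Q$ is a contraction, Cauchy–Schwarz gives $\|\mathbb EQX^*\|_\infty\le x$. Proposition B.1 also gives

$$\mathbb EXX^*=\frac r\beta M^{-1}+\Upsilon^*G\,\mathbb E[QX^*].$$

Thus $x^2\le r/s+\sqrt\kappa\,x$, which forces $x\le2\sqrt\kappa$. We conclude that

$$\Big|\frac d{d\theta}\log Z_j\Big|\le3\kappa^{3/2}s\,\|\Delta\|_1 .$$

Finally, $\dot G=-G(\dot\Upsilon\Upsilon^*+\Upsilon\dot\Upsilon^*)G$, so $\|\dot G\|_1\le2\kappa^{3/2}\|\Delta\|_1$. In the second term of $\ell_j$, the frame and the core are fixed by the transcript. Since $\beta\tau=s$, that term changes at rate at most $2\kappa^{3/2}s\|\Delta\|_1$. Integrate over $\theta$, and use $5\pi/2<8$. ∎

### B.4 A Slightly Tilted Gaussian Reservoir Is Good

The next proof splits the spectrum into blocks, a device familiar from [6, 8].

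**Proposition B.5 (Tilted Gaussians).** *Let $p/2\le q\le p$. Suppose that $\Phi\in\mathbb R^{n\times q}$ has density proportional to $\exp(-\frac p2\|\Phi\|_2^2+F(\Phi))$, where $F$ is $(p/100)$-Lipschitz in the Schatten 1-norm. Fix a psd matrix $A$ and a positive $\tau\ge\operatorname{tail}(A)/d$. Then $\Phi\Phi^*$ satisfies (B.2), except with probability $4e^{-p/8}$.*

*Proof.* Fix a unit vector $v$, and condition on $(I-vv^*)\Phi$. The Lipschitz bound and Jensen's inequality show that the density of $g=\Phi^*v$, relative to $N(0,I/p)$, is at most $e^{p(1+|g|)/100}$.

Under this Gaussian law, $\mathbb Ee^{p|g|^2/4}=2^{q/2}$. The chi-square Chernoff bound gives $\mathbb P\{|g|\le1/4\}\le(e^{7/8}/8)^{q/2}\le e^{-0.3p}$. For the tilted law, we deduce that

$$\mathbb P\{|\Phi^*v|>u\}\le e^{-pu^2/12}\quad(u\ge3),\qquad\mathbb P\{|\Phi^*v|\le1/4\}\le e^{-p/4}.$$

Let $V$ be a fixed frame with at most $2d\le p/50$ columns. A $1/2$-net with at most $5^{2d}$ points gives

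$$\mathbb P\{\|\Phi^*V\|_\infty^2>w\}\le e^{-pw/52}\quad(w\ge36). \tag{B.7}$$

Combine the case $w=36$ with a $1/48$-net of at most $97^{2d}$ points. It follows that the least singular value of $\Phi^*V$ is at least $1/4-6/48=1/8$, except with probability $2e^{-p/8}$.

Order the eigenvectors of $A$ with positive eigenvalues by decreasing eigenvalue. Put the first $2d$ into a frame $V_0$. Split the rest into consecutive frames $V_1,V_2,\dots$ of $d$ columns each. The final frame may be shorter.

For $j\ge1$, let $\alpha_j$ be the average of the $d$ eigenvalues immediately before block $j$. Every eigenvalue in block $j$ is at most $\alpha_j$. Since $d\ge r$, we have $\sum_j\alpha_j\le\operatorname{tail}(A)/d\le\tau$.

By (B.7), $\mathbb E\exp\big(p(\|\Phi^*V_j\|_\infty^2-36)/104\big)\le2$. By convexity, the same bound holds for any weighted average of these squared norms. Markov's inequality gives

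$$\sum_{j\ge1}\alpha_j\|\Phi^*V_j\|_\infty^2\le49\tau,$$

except with probability $2e^{-p/8}$. Assume this bound and the lower bound on the singular values of $\Phi^*V_0$.

Take $v\in\operatorname{range}(A)$. Write $v_j=V_jV_j^*v$ and $x^2=\tau v^*A^\dagger v$. Then $\sum_{j\ge1}|v_j|^2/\alpha_j\le x^2/\tau$. Hence $|v-v_0|\le x$, and Cauchy–Schwarz gives $|\Phi^*(v-v_0)|\le7x$. Therefore

$$|v|\le8|\Phi^*v_0|+x\le8|\Phi^*v|+57x .$$

Since $8^2+57^2\le\kappa$, condition (B.2) follows. ∎

### B.5 Proof of Theorem 4.3

Call round $t$ *bad* if $\Phi_t\Phi_t^*$ is not good for that round. By (3.1), the reservoir always has at least $p/2$ columns.

Condition on the transcript at the start of round $t$, and let $\nu$ be the law in Proposition B.3. The event that no earlier round was bad is

$$\mathcal G=\{\Phi:\ \Phi\Phi^*+R_j\text{ is good for round }j\text{, for all }j<t\}.$$

On $\mathcal G$, Proposition B.4 shows that $\sum_{j<t}\ell_j(\Phi\Phi^*+R_j)$ is Lipschitz in the Schatten 1-norm, with constant $8\kappa^{3/2}sT=p/100$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [20]. Let $\tilde\nu$ be the tilted Gaussian law defined by such an extension.

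The densities of $\nu$ and $\tilde\nu$ are proportional on $\mathcal G$. Apply Proposition B.5 to $\tilde\nu$ for each of the rounds $1,\dots,t$. Adding $R_j$ preserves goodness, so $\tilde\nu(\mathcal G)\ge1-4Te^{-p/8}\ge1/2$. Consequently,

$$\nu(\mathcal G\cap\{t\text{ is bad}\})\le\nu(t\text{ is bad}\mid\mathcal G)=\tilde\nu(t\text{ is bad}\mid\mathcal G)\le8e^{-p/8}. \tag{B.8}$$

Summing over the first bad round, we find that some round before $t$ is bad with probability at most $8(t-1)e^{-p/8}$.

The block $\Gamma_t$ is independent of $A_t$ and of everything used in earlier rounds. Conditional on those data, (2.3) gives $\mathbb E\eta\le2\sigma$. If $\sigma=0$, the answer is therefore exact almost surely. Put $\rho=\eta/\sigma$ when $\sigma>0$, and $\rho=0$ otherwise.

Split the event that round $t$ is bad according to whether an earlier round was bad. Use the conditional bound $\mathbb E\rho\le2$ in the first case. In the second, use (B.8), whose conditioning determines $\rho$. This gives

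$$\mathbb E[\rho\,\mathbf 1\{t\text{ is bad}\}]\le16Te^{-p/8}.$$

Step 7 ensures that $\|A_t-B_t\|_1\le4\eta$ in every round. It never increases the error, because it rejects $B$ only when $\|A_t-B\|_1>2\eta$. Applying Proposition B.2 in the rounds that are not bad, we reach

$$\mathbb E\operatorname{err}(A_t,B_t)\le C\mu\,\mathbb E\rho+64Te^{-p/8}\le\frac{Cr\sqrt T}k .$$

The last inequality uses $\mu\le Cr\sqrt T/k$, $\ p\ge k/2$, and $T\le k$. ∎
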